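# Metric Conformal Prediction at Vanishing Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected local radius (ELR) is a conformal score designed to replace the density for responses that have none. In finite dimensions, its ranks converge to density ranks as the locality level $\beta$ decreases to zero. We ask what they converge to for infinite-dimensional responses. For a class of laws that includes every infinite-dimensional Gaussian law on a separable Banach space, the ranks have no limit and become asymptotically independent of the response. A prediction set of level $1-\alpha$ then contains the same fraction $1-\alpha$ of every fixed event. The same holds for split conformal sets based on $k=o(n)$ nearest neighbors. For Gaussian responses in any norm, we find the exact leading term of the remaining dependence. In a Hilbert space with covariance eigenvalues $\sim cj^{-a}$, the probability of excluding a response shifted by a smooth function $h$ is

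$$\alpha+\{\kappa_\alpha+o_p(1)\}\frac{\sqrt{a+1}\,|h|_{\mathcal H}^2}{2\sqrt{\log(n/k)}},$$

where $|\cdot|_{\mathcal H}$ is the Cameron–Martin norm and $\kappa_\alpha$ is the standard normal density at its $\alpha$-quantile.

**Keywords:** Conformal prediction, Distance to a measure, Functional data, Nearest neighbors, Small-ball probability

## 1 Introduction

A conformal prediction set attains its nominal coverage whatever score is used. Whether the set is informative depends on how the score orders candidate responses. For Euclidean data, the natural order is given by the density. For random objects, Qiu, Yao and Yu (2026) proposed the expected local radius (ELR), the mean distance from a candidate to the nearest fraction $\beta$ of the probability mass. It is the $L^1$ distance to a measure (Chazal et al., 2011; Brécheteau, 2019).

Qiu et al. motivate ELR through the limit $\beta\downarrow0$, in which it recovers the density on a manifold. Their coverage theory keeps $\beta$ fixed. Because ELR is defined in every metric space, one may hope that its oracle prediction sets $C_\beta$ satisfy

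$$P(C_\beta\,\triangle\,C_0)\to0,\qquad \beta\downarrow0, \tag{1}$$

for some set $C_0$, even when the response law $P$ is infinite-dimensional. Such a set would be a canonical highest density region for random curves and random distributions. This paper shows that (1) fails and describes what happens instead.

In Euclidean spaces, nearest-neighbor ranks with $k\to\infty$ and $k/n\to0$ at suitable rates estimate density ranks (Zhao and Saligrama, 2009). Chazal et al. (2016) and Gu et al. (2019) analyze the empirical distance to a measure, and Cholaquidis et al. (2026) study conformal sets based on the half-mass radius. For functional data, Lei et al. (2015) build conformal sets from pseudo-densities.

Two papers are closest to ours. Delaigle and Hall (2010) approximate $L^2$ small-ball probabilities by products of principal component densities when the eigenvalues decay at least exponentially. They note that the limit of their surrogate log-density ignores any finite number of components. Dereich and Lifshits (2005) prove a law of large numbers and a zero–one law for the log-probability of a randomly centered Gaussian ball. We borrow their device of comparing a small ball with its translate. These results describe the leading order of the log-probability, which is the same for almost all responses and so does not determine their ranks.

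We make three contributions. First, we prove that the ELR rank of a response becomes asymptotically independent of that response. This requires neither Gaussianity, nor an inner product, nor a condition on eigenvalue decay.

Second, for every infinite-dimensional Gaussian law, we find the leading term of the dependence that remains. Under a regularity condition on centered small balls, its order is $\{\log(1/\beta)\}^{-1/2}$ in every norm. In Hilbert spaces with polynomially decaying eigenvalues, we compute the constant.

Third, we prove corresponding results for split conformal sets, conditionally on the data and for every $k=o(n)$, including $k=1$.

Section 2 reviews ELR, and Section 3 defines the prediction sets. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. The proofs are in the supplementary material that follows.

## 2 Expected local radius

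Let $Y$ have law $P$ on a separable metric space $\Omega$, and let $B(\omega,r)$ denote a closed ball. Following Qiu et al. (2026), put

$$F(\omega,r)=P\{B(\omega,r)\},\qquad Q(\omega,\tau)=\inf\{r:F(\omega,r)\ge\tau\},\qquad R_\beta(\omega)=\frac1\beta\int_0^\beta Q(\omega,\tau)\,d\tau .$$

Let $S_\beta$ be the distribution function of $R_\beta(Y)$. The ELR rank of a candidate is $U_\beta(\omega)=S_\beta\{R_\beta(\omega)\}$. When $P$ is a conditional law, this is their conditional radius score. The next proposition expresses their motivation in terms of ranks.

**Proposition 1 (Density ranking).** *Suppose that $F(y,r)/v(r)\to g(y)\in(0,\infty)$ as $r\downarrow0$ for $P$-almost every $y$, where $v>0$ and $v(0+)=0$. If $g(Y)$ has a continuous distribution, then $U_\beta(y)\to\mathbb P\{g(Y)\ge g(y)\}$ for $P$-almost every $y$.*

Proposition 1 applies to continuous densities without plateaus on manifolds. It also applies on the infinite torus with an invariant metric, so infinite dimension alone does not decide the question.

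## 3 ELR-based conformal prediction

Fix $\alpha\in(0,1)$. The oracle prediction set is

$$C_\beta=\{\omega:U_\beta(\omega)\le1-\alpha\}.$$

For its empirical version, take independent training and calibration samples from $P$, each of size $n$. At level $\beta=k/n$, the empirical ELR $\hat R(\omega)$ is the average distance from $\omega$ to its $k$ nearest training points. Without covariates no rank transformation is needed, so we calibrate $\hat R$ itself. Let $\hat t$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest calibration score, and put

$$\hat C_n=\{\omega:\hat R(\omega)\le\hat t\}.$$

We assess these sets through their probabilities under another law $P'$. If $P'=P(\cdot\mid A)$, then $P'(C_\beta)$ is the fraction of the event $A$ that is retained. If $P'$ is a law of outliers, then $1-P'(\hat C_n)$ is the power of the conformal test.

## 4 Theoretical results

From now on, $\Omega$ is a separable Banach space.

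### 4.1 Asymptotic independence of the rank and the response

**Assumption 1 (Series model).** The law $P$ has a continuous density $g$ with respect to the law $\mu$ of an almost surely convergent series $y_0+\sum_{j\ge1}\xi_je_j$. The $\xi_j$ are i.i.d. with a continuous density $f$ on $\mathbb R$, and there are continuous linear functionals $x_j$ with $x_i(e_j)=\delta_{ij}$.

Every Gaussian law with infinite-dimensional support satisfies Assumption 1 with $g=1$ (Bogachev, 1998, Section 3.5). The factor $g$ allows dependence and multimodality, and $f$ may have bounded support.

**Theorem 2 (Asymptotic independence).** *Suppose Assumption 1 holds.*

1. *Under every probability measure $P'\ll P$, the rank $U_\beta$ converges in distribution to the uniform law on $[0,1]$ as $\beta\downarrow0$. In particular, $P(C_\beta\cap A)\to(1-\alpha)P(A)$ for every Borel set $A$.*
2. *For every sequence $\beta_j\to0$ and $P$-almost every $y$, every point of $[0,1]$ is a limit point of $U_{\beta_j}(y)$.*

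The sets $C_\beta$ are thus mixing in the sense of Rényi (1958). Taking $A=C_0$ and its complement shows that (1) fails along every sequence. A neighborhood of a mode and a remote part of the tail are eventually retained in the same proportion. Moreover, almost every response is ranked among the most typical at some scales and among the least typical at others.

**Theorem 3 (Loss of power for split conformal sets).** *Suppose Assumption 1 holds and $k/n\to0$. For every probability measure $P'\ll P$, we have $P'(\hat C_n)\to1-\alpha$ in probability.*

The condition $k/n\to0$ is what removes the bias in finite dimensions. Here it makes the test asymptotically no better than random rejection against every absolutely continuous alternative.

### 4.2 Exact rates for Gaussian responses

Throughout this subsection, $P$ is centered Gaussian with infinite-dimensional support and Cameron–Martin space $\mathcal H$. Write $z=\Phi^{-1}(1-\alpha)$ and $\kappa_\alpha=\Phi'(z)$.

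Let $x_1,\ldots,x_M$ be any continuous linear functionals such that the $x_j(Y)$ are independent standard normal variables, and put $e_j=\mathbb E\{x_j(Y)Y\}$. Let $\zeta$ be a square-integrable random vector in $\mathbb R^M$, independent of $Y$. Define

$$P_\zeta=\text{the law of }\;Y+\sum_{j\le M}\{\zeta_j-x_j(Y)\}e_j,\qquad \Delta_\zeta=\tfrac12\left(\mathbb E|\zeta|^2-M\right).$$

A constant $\zeta$ gives the conditional law of $Y$ given these $M$ features. The law of $Y+h$ also has this form whenever $h=\mathbb E\{\varphi(Y)Y\}$ for a continuous linear functional $\varphi$, and then $\Delta_\zeta=|h|^2_{\mathcal H}/2$. We call such shifts *smooth*. They are dense in $\mathcal H$.

**Theorem 4 (Exact first-order coverage).** *For small $\beta$, there is a unique $t_\beta$ with $S_\beta(t_\beta)=1-\alpha$, and $C_\beta=\{R_\beta\le t_\beta\}$. Put $\sigma(\beta)^2=\operatorname{Var}\{\log F(Y,t_\beta)\}$. As $\beta\downarrow0$, we have $\sigma(\beta)\to\infty$, $\sigma(\beta)^2\le\{2+o(1)\}\log(1/\beta)$, and*

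$$P_\zeta(C_\beta)=1-\alpha-\frac{\kappa_\alpha\Delta_\zeta+o(1)}{\sigma(\beta)}.$$

The log-density of the features therefore still affects coverage, but its effect is divided by $\sigma(\beta)$. The norm enters only through this factor. To first order, ELR behaves like a chi-squared test with $2\sigma(\beta)^2$ degrees of freedom. We next determine that number.

**Assumption 2 (Regular small balls).** The function $\psi(r)=-\log F(0,r)$ satisfies $\psi(r/2)\le A\psi(r)$ and $\psi(Ar)\le\psi(r)/2$ for some $A>1$ and all small $r$.

Assumption 2 holds whenever $\psi(r)\asymp r^{-p}\{\log(1/r)\}^q$ with $p>0$. This includes fractional Brownian motion in the supremum and $L^2$ norms (Li and Shao, 2001).

**Theorem 5 (Effective degrees of freedom).**

1. *Under Assumption 2, $\sigma(\beta)^2\asymp\log(1/\beta)$.*
2. *Suppose $\Omega$ is a Hilbert space and the covariance eigenvalues satisfy $\gamma_j\sim cj^{-a}$, with $c>0$ and $a>1$. Then Assumption 2 holds, and*
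$$\sigma(\beta)^2\sim\frac{\log(1/\beta)}{a+1}.$$

Sampling error does not alter these rates, even when only one neighbor is used.

**Theorem 6 (Exact power of split conformal sets).** *Suppose Assumption 2 holds, $k/n\to0$, and $\Delta_\zeta>0$. There are constants $0<c_1<c_2$ such that, with probability tending to one,*

$$c_1\le\sqrt{\log(n/k)}\,\big\{1-\alpha-P_\zeta(\hat C_n)\big\}\le c_2 .$$

*In the setting of Theorem 5(2), the middle expression converges in probability to $\kappa_\alpha\sqrt{a+1}\,\Delta_\zeta$.*

The last result describes the shape of the sets.

**Proposition 7 (Width and sensitivity to scale).** *As $\beta\downarrow0$, the set $C_\beta$ contains the centered ball of $\mathcal H$ of radius $\{1-o(1)\}\sigma(\beta)$. Nevertheless, $\mathbb P(vY\in C_\beta)\to0$ for every fixed $v>1$.*

The interval that $C_\beta$ implies for a linear feature thus extends at least $\{1-o(1)\}\sigma(\beta)$ standard deviations on each side. Eventually, a response with one percent more noise is excluded with probability near one. A response shifted smoothly by a hundred standard deviations is retained with probability near $1-\alpha$.

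## 5 Examples

**Setting 1 (Brownian curves).** Let $Y$ be Brownian motion on $[0,1]$. In the supremum norm, a linear drift is a smooth shift, and the power against it exceeds $\alpha$ by an amount of order $\{\log(n/k)\}^{-1/2}$. In $L^2$ we have $a=2$. At $\alpha=0.1$, the leading term of the excess power against a smooth shift $h$ is approximately

$$0.152\,\{\log(n/k)\}^{-1/2}\int_0^1h'(s)^2\,ds .$$

**Setting 2 (Bimodal curves).** Let $W$ be an infinite-dimensional centered Gaussian vector, and let $h$ be a large smooth shift. A mixture of the laws of $W+h$ and $W-h$ satisfies Assumption 1. Curves distributed as $W$ lie in the gap between the clusters, yet they are retained with limiting probability $1-\alpha$.

**Setting 3 (Distribution-valued responses).** Consider the random distribution with quantile function $s+(2\pi)^{-1}\sum_j\xi_jj^{-3}\sin(j\pi s)$, where the $\xi_j$ are i.i.d. with a continuous density supported in $[-1,1]$. The 2-Wasserstein distance is the $L^2$ distance between quantile functions, so Theorems 2 and 3 apply.

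**Setting 4 (Covariates).** Let $Y=h(X)+W$, where $W$ is as in Setting 2 and independent of $X$, and $h$ takes values in $\mathcal H$. The conditional oracle sets are translates $C_\beta(x)=h(x)+C_\beta$ of the oracle set for $W$. Theorem 2 gives

$$\mathbb P\{Y\in C_\beta(x')\mid X=x\}\to1-\alpha\qquad\text{for all }x,x'.$$

A set computed at the wrong covariate value is therefore asymptotically conditionally valid.

## 6 Discussion

For the laws considered here, ELR has no density-like limit, and $\beta$ should be regarded as part of the target rather than as a bandwidth. This supports the fixed locality levels used by Qiu et al. (2026). The loss of power is slow, and our expansions make no numerical claim about their range $\beta\in[0.1,0.25]$.

The oracle results apply to each conditional law separately. The sampling results concern equal weights and do not cover forest weights that depend on the responses. It also remains to choose $\beta$ optimally against a given class of alternatives.

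## Supplementary material

### S.1 Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $y,y'$ satisfy the assumed limit, with $g(y)>g(y')$. For some $c>1$, we have $F(y,r)\ge cF(y',r)$ for small $r$. Hence $R_{c\beta}(y)\le R_\beta(y')$ for small $\beta$. The function $Q(y,\cdot)$ is positive and nondecreasing with limit zero at zero, so $R_\beta(y)<R_{c\beta}(y)$. Thus $R_\beta(y)<R_\beta(y')$ eventually, and dominated convergence completes the proof. ∎

For a probability measure $\nu$ on $(0,b]$ with $b<1$, define

$$T_\nu(\omega)=\int Q(\omega,\tau)\,\nu(d\tau).$$

The uniform law on $(0,\beta]$ gives $R_\beta$. We work under Assumption 1 and translate so that $y_0=0$. Write $F_\mu$ and $Q_\mu$ for the distance profile and its quantile function under $\mu$.

**Lemma S.1.** *If $\omega$ lies in the closed span of the $e_j$, then $F_\mu(\omega,\cdot)$ and $F(\omega,\cdot)$ are continuous and vanish at zero. Their quantile functions are therefore strictly increasing on $(0,1)$.*

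*Proof.* Since $P\ll\mu$ and $\mu$ has no atoms, it suffices to treat spheres of radius $r>0$ under $\mu$. Let $Y\sim\mu$. Given $(\xi_j)_{j>N}$, the distance $\|Y-\omega\|$ is a convex function of $(\xi_1,\ldots,\xi_N)$. Its infimum is the distance $\delta_N$ from $Y-\omega$ to the span of $e_1,\ldots,e_N$. A level set of a convex function above its infimum is Lebesgue null. Hence $\mathbb P(\|Y-\omega\|=r)\le\mathbb P(\delta_N\ge r)\to0$. ∎

**Lemma S.2.** *For every probability measure $P'\ll P$,*

$$\lim_{b\downarrow0}\ \sup_{\nu\text{ on }(0,b]}\ \sup_t\ \big\{|P'(T_\nu\le t)-P(T_\nu\le t)|+P(T_\nu=t)\big\}=0 .$$

*Proof.* Fix $c$ with $f(c)>0$, and put

$$\pi_Ny=y-\sum_{j\le N}\{x_j(y)-c\}e_j,\qquad W_N(y)=\log g(y)+\sum_{j\le N}\log\frac{f\{x_j(y)\}}{f(c)} .$$

For $P$-almost every $y$, the number $W_N(y)$ is finite and $y$ lies in the support of $\mu$. For small $r$, a change of variables in the first $N$ coordinates gives

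$$F_\mu(y,r)=\int_{B(\pi_Ny,r)}\prod_{j\le N}\frac{f\{x_j(w)+x_j(y)-c\}}{f\{x_j(w)\}}\,\mu(dw).$$

Continuity of $f$, $g$ and the $x_j$ now yields $F(y,r)/F_\mu(\pi_Ny,r)\to e^{W_N(y)}$. Consequently, there is $b_N(y)>0$ such that, for $\tau\le b_N(y)$,

$$Q_\mu(\pi_Ny,\tau e^{-W_N-1})\le Q(y,\tau)\le Q_\mu(\pi_Ny,\tau e^{-W_N+1}). \tag{S1}$$

Fix $\nu$ and $t$. Set $Q_\mu=\infty$ at levels of one or more, and define

$$J(w)=\int Q_\mu(\pi_Ny,\tau e^{-w})\,\nu(d\tau),\qquad V=\inf\{w:J(w)\le t\}\in[-\infty,\infty].$$

By Lemma S.1, $J$ is strictly decreasing where it is finite. If $b\le b_N(y)$, then (S1) shows that $W_N>V+1$ implies $T_\nu<t$, and that $W_N<V-1$ implies $T_\nu>t$.

For $M<N$, let $Z=\sum_{M<j\le N}\log\{f(x_j)/f(c)\}$, so that $W_N=W_M+Z$. For $K>0$, put

$$G=\{Z>V\},\qquad E=\{b_N<b\}\cup\{|W_M|>K\}\cup\{|Z-V|\le K+1\}.$$

Outside $E$ and a $P$-null set, we have $T_\nu\ne t$, and $T_\nu\le t$ holds exactly on $G$.

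Under $\mu$, the variables $(x_1,\ldots,x_M)$, $Z$ and $V$ are independent. Let $q=dP'/d\mu-g$ and $q_M=\mathbb E_\mu(q\mid x_1,\ldots,x_M)$. Independence gives $\int_Gq_M\,d\mu=0$. The expression in the lemma is therefore at most

$$\|q-q_M\|_{L^1(\mu)}+2(P+P')(E).$$

The first term is small for large $M$, by martingale convergence. Next choose $K$ so that $(P+P')(|W_M|>K)$ is small.

The variable $\log f(\xi_1)$ is nondegenerate, because a continuous density on $\mathbb R$ cannot be constant on $\{f>0\}$. For a sum of $m$ nondegenerate i.i.d. variables, the largest probability of an interval of fixed length is $O(m^{-1/2})$ (Rogozin, 1961). Hence $\mu(|Z-V|\le K+1)\to0$ as $N\to\infty$, uniformly in $\nu$ and $t$. By absolute continuity, the same holds under $P+P'$. Choose $N$ accordingly, and finally let $b\downarrow0$. ∎

**Proof of Theorem 2.** For $u\in(0,1)$, the event $\{U_\beta\le u\}$ has the form $\{R_\beta\le t\}$ or $\{R_\beta<t\}$. Its $P$-probability differs from $u$ by at most the largest jump of $S_\beta$. Lemma S.2 gives part 1.

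For part 2, let $I\subset(0,1)$ be a nonempty open interval with rational endpoints, and let $A_m=\{U_{\beta_j}\notin I\text{ for all }j\ge m\}$. If $P(A_m)>0$, then part 1 fails for $P'=P(\cdot\mid A_m)$. All these countably many events are therefore null. ∎

### S.2 Proof of Theorem 3

Let $\tau_{(1)}<\cdots<\tau_{(n)}$ be uniform order statistics, and put $\hat\nu=k^{-1}\sum_{i\le k}\delta_{\tau_{(i)}}$. For each fixed $y$, the variables $\hat R(y)$ and $T_{\hat\nu}(y)$ have the same law. Define

$$\hat p'(t)=P'(\hat R\le t),\qquad p'(t)=\mathbb E\,\hat p'(t)=\mathbb E\,P'(T_{\hat\nu}\le t),$$

and define $\hat p$ and $p$ in the same way from $P$. The function $p$ is continuous, by Lemma S.1 and because the order statistics have a joint density.

**Lemma S.3.** *If two events are determined by the unordered training points in disjoint Borel sets $B$ and $B'$, respectively, then their covariance is at most $3P(B\cup B')$ in absolute value.*

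*Proof.* Put $w=P(B\cup B')$. The total variation distance between $\mathrm{Bin}(n,w)$ and $\mathrm{Poisson}(nw)$ is at most $w$ (Barbour and Hall, 1984). The points in $B\cup B'$ can therefore be coupled with a Poisson process, with failure probability at most $w$. For that process the two events are independent. ∎

**Proof of Theorem 3.** Since $\tau_{(k)}\to0$ in probability, Lemma S.2 gives $\sup_t|p'(t)-p(t)|\to0$. Moreover,

$$\operatorname{Var}\hat p'(t)=\iint\operatorname{Cov}\big[\mathbb I\{\hat R(y)\le t\},\mathbb I\{\hat R(y')\le t\}\big]\,P'(dy)P'(dy'). \tag{S2}$$

Almost every pair $(y,y')$ consists of distinct points of the support of $P$. Take $0<\rho<\|y-y'\|/2$. With probability tending to one, both $B(y,\rho)$ and $B(y',\rho)$ contain at least $k$ training points. Lemma S.3 then bounds the upper limit of the absolute covariance, uniformly in $t$, by $3\{F(y,\rho)+F(y',\rho)\}$. Letting $\rho\downarrow0$ and using dominated convergence gives $\sup_t\operatorname{Var}\hat p'(t)\to0$. The same holds for $\hat p$.

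For small $\varepsilon>0$, choose $t^\pm$ with $p(t^\pm)=1-\alpha\pm\varepsilon$. Both $\hat p(t^\pm)$ and $\hat p'(t^\pm)$ converge in probability to $1-\alpha\pm\varepsilon$. Chebyshev's inequality for the calibration sample gives $t^-\le\hat t\le t^+$ with probability tending to one. Since $P'(\hat C_n)=\hat p'(\hat t)$ and $\varepsilon$ is arbitrary, the result follows. ∎

### S.3 Gaussian preliminaries

Replace $\Omega$ by the support of $P$. Extend $e_1,\ldots,e_M$ to an orthonormal basis of $\mathcal H$ that gives the series in Assumption 1. Put

$$\ell_r(y)=-\log F(y,r),\qquad m_r=\mathbb E\ell_r(Y),\qquad \sigma_r^2=\operatorname{Var}\ell_r(Y),$$

so that $\sigma(\beta)=\sigma_{t_\beta}$. We use four standard facts (Bogachev, 1998, Chapters 2 and 4).

**(G1)** By log-concavity, $(y,r)\mapsto\ell_r(y)$ is convex. It is even in $y$, so $\ell_r\ge\psi(r)$.

**(G2)** The Cameron–Martin formula states that $P(B+h)=\int_B\exp(-\hat h-|h|_{\mathcal H}^2/2)\,dP$, where $\hat h$ is the linear Gaussian variable associated with $h\in\mathcal H$. Hence $h\mapsto\ell_r(y+h)-|h|_{\mathcal H}^2/2$ is concave. Also, if $x_1(y)=\cdots=x_M(y)=0$ and $w\in\mathbb R^M$, then

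$$\Big|\ell_r\Big(y+\sum_{j\le M}w_je_j\Big)-\ell_r(y)-\tfrac12|w|^2\Big|\le c_Mr|w|, \tag{S3}$$

where $c_M$ is the operator norm of $(x_1,\ldots,x_M)$.

**(G3)** For any Gaussian measure, $\Phi^{-1}$ of the measure is concave under Minkowski combinations of convex sets (Ehrhard, 1983).

**(G4)** Enlarging a Borel set by the $\mathcal H$-ball of radius $u$ increases $\Phi^{-1}$ of its measure by at least $u$. Thus measurable functions that are Lipschitz along $\mathcal H$ have all moments. If $s$ is the norm of the inclusion $\mathcal H\subset\Omega$, it also follows that

$$Q(y,\tau')-Q(y,\tau)\le s\{\Phi^{-1}(\tau')-\Phi^{-1}(\tau)\},\qquad \tau\le\tau'.$$

The next lemma is an auxiliary normal approximation. Results of this type are familiar for i.i.d. sources (Dembo and Kontoyiannis, 2002) and for functions with a small Hessian (Chatterjee, 2009). The proof uses the martingale embedding idea of Eldan et al. (2020).

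**Lemma S.4.** *We have $\sigma_r^2\le2\{m_r-\psi(r)\}<\infty$. As $r\downarrow0$, $\sigma_r\to\infty$ and $\{\ell_r(Y)-m_r\}/\sigma_r$ converges in distribution to $N(0,1)$.*

*Proof.* By (G1) and (G2), $\ell_r-\psi(r)$ is nonnegative and has a 1-Lipschitz gradient along every finite-dimensional subspace of $\mathcal H$. Any such function $G$ satisfies $|\nabla G|^2\le2G$. Hence $\{\ell_r-\psi(r)\}^{1/2}$ is Lipschitz along $\mathcal H$, and $\ell_r(Y)$ has all moments.

The conditional expectation $G_N$ of $\ell_r(Y)-\psi(r)$ given the first $N$ coordinates is also nonnegative with a 1-Lipschitz gradient. It converges in $L^2$ as $N\to\infty$. The Gaussian Poincaré inequality gives $\operatorname{Var}G_N\le2\mathbb EG_N$, which proves the first claim.

Conditioning on all but the first $M$ coordinates and applying (S3) gives $\liminf_{r\downarrow0}\sigma_r^2\ge M/2$. This argument applies to every $M$, so $\sigma_r\to\infty$.

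Now let $G:\mathbb R^N\to\mathbb R$ have a 1-Lipschitz gradient, and let $B$ be a Brownian motion in $\mathbb R^N$. Then

$$G(B_1)-\mathbb EG(B_1)=\int_0^1v_u\cdot dB_u=\int_0^1|v_u|\,dW_u,\qquad v_u=\mathbb E\{\nabla G(B_1)\mid B_u\},$$

for a real Brownian motion $W$. Since $|v_u|$ is a 1-Lipschitz function of $B_u$, its variance is at most $u$. The variable $Z=\int_0^1\mathbb E|v_u|\,dW_u$ is centered normal, and the Itô isometry gives

$$\mathbb E\{G(B_1)-\mathbb EG(B_1)-Z\}^2\le1/2. \tag{S4}$$

Apply this to $G_N$ with $N$ large. The law of $\ell_r(Y)-m_r$ is then within 2-Wasserstein distance one of a centered normal law. Dividing by $\sigma_r\to\infty$ completes the proof. ∎

### S.4 Proofs of Theorem 4 and Proposition 7

The effect in Theorem 4 has order $1/\sigma_r$, which is too small for Lemma S.4 to detect. We obtain the necessary precision from convexity.

Put $q(y,u)=Q(y,e^{-u})$ for $u>0$. Since $q(y,u)\le r$ if and only if $\ell_r(y)\le u$, the function $q$ is jointly convex. Suppose that

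$$\nu\{(0,e^{-\lambda}]\}=1,\qquad \int\log(1/\tau)\,\nu(d\tau)\le\lambda+K. \tag{S5}$$

Write $\eta=\log(1/\tau)-\lambda\ge0$, and define $T^u(y)=\int q(y,u+\eta)\,d\nu$. This function is jointly convex in $(y,u)$, and $T^\lambda=T_\nu$. Jensen's inequality and monotonicity give $q(y,u+K)\le T^u(y)\le q(y,u)$. Hence

$$\{\ell_t\le u\}\subset\{T^u\le t\}\subset\{\ell_t\le u+K\}. \tag{S6}$$

By Mills' inequality, the derivative of $-\Phi^{-1}(e^{-u})$ is at most $u^{-1/2}$ for large $u$. So (G4) shows that, for large $\lambda$ and $u\ge\lambda/2$,

$$T^u(y)\le t\quad\Longrightarrow\quad q(y,u)\le\rho:=t+2sK/\sqrt\lambda . \tag{S7}$$

**Lemma S.5.** *Along any sequence $(t,\lambda,K,\nu)$ satisfying (S5), with $t\to0$, $K=o(\sigma_t)$ and $(\lambda-m_t)/\sigma_t\to z$,*

$$\sigma_t\{P_\zeta(T_\nu\le t)-P(T_\nu\le t)\}\to-\kappa_\alpha\Delta_\zeta .$$

*Proof.* Write $\sigma=\sigma_t$. Lemma S.4 gives $\lambda\sim m_t\to\infty$ and $\sigma^2\le\{2+o(1)\}\lambda$. In particular, $\rho\to0$.

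Let $Y'=Y-\sum_{j\le M}x_j(Y)e_j$ and $D(u)=\mathbb P\{T^u(Y')\le t\}$. By (S3), $\ell_t(Y')-\ell_t(Y)=O_p(1)$. Lemma S.4 and (S6) therefore give

$$\Phi^{-1}\{D(\lambda+\sigma v)\}\to z+v\qquad\text{for every }v\in\mathbb R .$$

By (G3), the left side is concave in $v$. Its difference quotients on $[-1,1]$ lie between those over $[1,2]$ and $[-2,-1]$, so they converge uniformly to one. It follows that

$$\sigma\{D(\lambda+u)-D(\lambda)\}\to\kappa_\alpha u\ \text{ locally uniformly in }u,\qquad \sigma|D(\lambda+u)-D(\lambda)|\le C|u|. \tag{S8}$$

The second bound holds for all $u>-\lambda$, because it is trivial when $|u|>\sigma$.

Let $w\in\mathbb R^M$ satisfy $|w|\le\sqrt\lambda/2$. Put $Y_w=Y'+\sum_{j\le M}w_je_j$ and $u_\pm=\lambda-|w|^2/2\pm c_M\rho|w|$. Eventually $u_\pm\ge\lambda/2$ for all such $w$. We claim that

$$T^{u_-}(Y')\le t\quad\Longrightarrow\quad T^\lambda(Y_w)\le t\quad\Longrightarrow\quad T^{u_+}(Y')\le t .$$

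For the first implication, fix $\eta\ge0$ and let $r=q(Y',u_-+\eta)$. By (S7), $r\le\rho$. Then (S3) gives $\ell_r(Y_w)\le\lambda+\eta$, that is, $q(Y_w,\lambda+\eta)\le r$. Integrate with respect to $\nu$. For the second implication, let $r=q(Y_w,\lambda+\eta)\le\rho$. Then (S3) gives $\ell_r(Y')\le u_++\eta$, and we integrate again.

Thus $D(u_-)\le\mathbb P\{T_\nu(Y_w)\le t\}\le D(u_+)$. Also, $\sigma\,\mathbb P(|\zeta|>\sqrt\lambda/2)\le4\sigma\mathbb E|\zeta|^2/\lambda\to0$. By (S8) and dominated convergence,

$$\sigma\{P_\zeta(T_\nu\le t)-D(\lambda)\}\to-\kappa_\alpha\mathbb E|\zeta|^2/2 .$$

Subtract the same relation for a standard normal $\zeta$, for which $P_\zeta=P$. ∎

**Proof of Theorem 4.** The function $R_\beta$ is convex, so $S_\beta$ is log-concave. It is therefore strictly increasing where $0<S_\beta<1$, and it can jump only at the left endpoint of its support. By Lemma S.2, that jump tends to zero. This gives the unique $t_\beta$ and the stated form of $C_\beta$. Since $R_\beta(Y)\to0$ almost surely, $t=t_\beta\to0$.

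The uniform law on $(0,\beta]$ satisfies (S5) with $\lambda=\log(1/\beta)$ and $K=1$. By (S6), $P(\ell_t\le\lambda)\le1-\alpha\le P(\ell_t\le\lambda+1)$. Lemma S.4 then gives

$$\log(1/\beta)=m_t+\{z+o(1)\}\sigma_t\sim m_t. \tag{S9}$$

The remaining claims follow from Lemmas S.4 and S.5. ∎

**Proof of Proposition 7.** Take $t$ and $\lambda$ as above. By (G2) and evenness, $\ell_t(h)\le\psi(t)+|h|^2_{\mathcal H}/2$. By (S9) and Lemma S.4, $2\{\lambda-\psi(t)\}\ge\sigma_t^2-O(\sigma_t)$. The first claim now follows from (S6). For the second, convexity gives

$$\ell_t(vY)\ge\ell_t(Y)+(v-1)\{\ell_t(Y)-\psi(t)\}\ge\lambda+(v-1)\sigma_t^2/2-O_p(\sigma_t).$$

This exceeds $\lambda+1$ with probability tending to one, and (S6) applies again. ∎

### S.5 Proof of Theorem 5

By (S9), it suffices to prove, as $r\downarrow0$, that $\sigma_r^2\asymp m_r$ in part 1 and $\sigma_r^2\sim m_r/(a+1)$ in part 2. Dereich and Lifshits (2005, Lemma 4.1 and the proof of Corollary 4.4) show that

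$$\psi(r/\sqrt2)\le m_r\le\{2+o(1)\}\psi(r/2). \tag{S10}$$

**Part 1.** Assumption 2 gives $m_r\asymp\psi(r)$, and Lemma S.4 gives $\sigma_r^2\le2m_r$. For the lower bound, put $\delta=m_r-\psi(4r/5)$. By (S10) and the convexity of $\psi$,

$$\delta\ge\psi(r/\sqrt2)-\psi(4r/5)\ge\Big(\frac45-\frac1{\sqrt2}\Big)\frac{\psi(r)-\psi(Ar)}{A-1}\ge c'\psi(r)$$

for a constant $c'>0$. If $\|Y\|\le r/5$, then $B(Y,r)\supset B(0,4r/5)$. Hence $P(\ell_r\le m_r-\delta)\ge e^{-\psi(r/5)}$.

We bound this lower tail from above by Ehrhard's inequality, as do Paouris and Valettas (2018). The function $v\mapsto\Phi^{-1}\{P(\ell_r\le m_r+\sigma_rv)\}$ is concave and converges pointwise to $v$. For small $r$, it is therefore at most $v/2$ on $(-\infty,-1]$. So either $\sigma_r>\delta$, or

$$e^{-\psi(r/5)}\le\Phi\{-\delta/(2\sigma_r)\}\le\exp\{-\delta^2/(8\sigma_r^2)\}.$$

Since $\psi(r/5)\le A^3\psi(r)$ and $\psi(r)\to\infty$, in both cases $\sigma_r^2$ is at least a constant multiple of $\psi(r)$.

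**Part 2.** We use exponential tilting. The first-order behavior of $\ell_r$ in Hilbert spaces is due to Dereich (2003). Let $x_j$ now be the standardized principal component scores. Put $b_j=2\theta\gamma_j/(1+2\theta\gamma_j)$, and choose $\theta$ so that

$$\theta r^2=\tfrac12\sum_j(2b_j-b_j^2).$$

This equation is equivalent to $r^2=\sum_j\gamma_j(1-b_j)(2-b_j)$, whose right side decreases continuously to zero in $\theta$. It therefore has a solution for small $r$, and $\theta\to\infty$. Put $d=\sum_jb_j^2$, which also tends to infinity. Direct integration gives

$$\Lambda(y):=-\log\int e^{-\theta\|w-y\|^2}P(dw)=\tfrac12\sum_j\{-\log(1-b_j)+b_jx_j(y)^2\}.$$

Let $P_y(dw)=e^{\Lambda(y)-\theta\|w-y\|^2}P(dw)$. Under $P_y$, the variable $\Xi=\theta\|w-y\|^2$ has the law of $\frac12\sum_jb_j\{\eta_j-(1-b_j)^{1/2}x_j(y)\}^2$, where the $\eta_j$ are independent standard normal variables. Its mean and variance are

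$$\tfrac12\sum_j\{b_j+b_j(1-b_j)x_j(y)^2\}\qquad\text{and}\qquad\sum_jb_j^2\{\tfrac12+(1-b_j)x_j(y)^2\}.$$

At $y=Y$, the mean is $\theta r^2+O_p(\sqrt d)$, and the variance is at least $d/2$ and is $O_p(d)$. By (S4) and truncation, the standardized $\Xi$ is asymptotically normal, uniformly in $y$. For each $\varepsilon>0$, it follows that $P_Y(\theta r^2-\varepsilon\sqrt d\le\Xi\le\theta r^2)$ is bounded away from zero in probability. The identity $F(y,r)=e^{-\Lambda(y)}\int_{\{\Xi\le\theta r^2\}}e^{\Xi}\,dP_y$ then yields

$$\ell_r(Y)=\Lambda(Y)-\theta r^2+o_p(\sqrt d).$$

The variable $\Lambda(Y)$ has variance $d/2$ and is asymptotically normal, by Lyapunov's theorem. Lemma S.4 and the convergence of types theorem give

$$\sigma_r^2\sim\tfrac12\sum_jb_j^2,\qquad m_r=\tfrac12\sum_j\{-\log(1-b_j)-b_j+b_j^2\}+o(\sqrt d).$$

Put $L=(2\theta c)^{1/a}\int_0^\infty(1+u^a)^{-1}du$. Riemann sums and integration by parts give

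$$\sum_jb_j\sim L,\qquad\sum_jb_j^2\sim(1-1/a)L,\qquad-\sum_j\log(1-b_j)\sim aL.$$

Therefore $m_r/\sigma_r^2\to(a-1/a)/(1-1/a)=a+1$. Finally, $r^2\asymp L^{1-a}$, so $m_r\asymp r^{-2/(a-1)}$. By (S10), $\psi$ has the same order, and Assumption 2 holds. ∎

### S.6 Proof of Theorem 6

Use the notation of Section S.2 with $P'=P_\zeta$, and put $\lambda_0=\log(n/k)$. The measure $\hat\nu$ satisfies (S5) with

$$\hat\lambda=-\log\tau_{(k)},\qquad\hat K=\frac1k\sum_{i\le k}\log\{\tau_{(k)}/\tau_{(i)}\}.$$

Let $\Gamma_j$ be the partial sums of independent standard exponential variables. Then $k\hat K$ has the law of $\Gamma_{k-1}$, and $\tau_{(k)}$ has the law of $\Gamma_k/\Gamma_{n+1}$. Hence $\hat K$ and $\hat\lambda-\lambda_0$ have sixth moments bounded uniformly in $k$ and $n$. The event

$$\mathcal G=\{\hat K+|\hat\lambda-\lambda_0|\le\lambda_0^{1/4}\}$$

thus has probability $1-O(\lambda_0^{-3/2})$.

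*Expectations.* Fix $\varepsilon>0$, choose $t^\pm$ with $p(t^\pm)=1-\alpha\pm\varepsilon\lambda_0^{-1/2}$, and let $t$ denote either value. Since $\hat R(Y)\to0$ in probability, $t\to0$. With $Y$ independent of $\hat\nu$, (S6) gives

$$\mathbb P\{\ell_t(Y)\le\hat\lambda\}\le p(t)\le\mathbb P\{\ell_t(Y)\le\hat\lambda+\hat K\}.$$

Lemma S.4 now gives $(\lambda_0-m_t)/\sigma_t\to z$ and $m_t\sim\lambda_0$. By Section S.5, $\sigma_t^2\asymp\lambda_0\asymp\psi(t)$, with constants that do not depend on $\varepsilon$. In the Hilbert case, $\sigma_t^2\sim\lambda_0/(a+1)$. Lemma S.5 applies along every sequence of realizations in $\mathcal G$, and hence uniformly on $\mathcal G$. Taking expectations,

$$p'(t)=p(t)-\kappa_\alpha\Delta_\zeta/\sigma_t+o(\lambda_0^{-1/2}). \tag{S11}$$

*Variances.* For fixed $y$, realize the $\tau_{(i)}$ as the ordered values of $F(y,\|Y_i-y\|)$, which are uniform by Lemma S.1. On $\mathcal G$, (S7) shows that $\hat R(y)\le t$ forces the $k$ nearest points into $B(y,\rho_0)$, where $\rho_0=t+3s\lambda_0^{-1/4}$. Up to probability $O(\lambda_0^{-3/2})$, uniformly in $y$, the event $\{\hat R(y)\le t\}$ is thus determined by the points in that ball. Equation (S2) and Lemma S.3 give

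$$\operatorname{Var}\hat p'(t)\le C\Big[\lambda_0^{-3/2}+\sup_yP\{B(y,\rho_0)\}+\sup_yP_\zeta\{B(y,2\rho_0)\}\Big].$$

Under both laws, $(x_{M+1},\ldots,x_{M+j})$ is standard normal. Both suprema are therefore $O(\rho_0^j)$ for every $j$. Assumption 2 bounds $\psi(t)$ by a power of $1/t$, so $\rho_0$ is at most a negative power of $\lambda_0$. Taking $j$ large gives $\operatorname{Var}\hat p'(t)=o(1/\lambda_0)$. The same holds for $\hat p(t)$.

*Calibration.* The empirical distribution function of the calibration scores at $t^\pm$ differs from $\hat p(t^\pm)$ by $O_p(n^{-1/2})=o_p(\lambda_0^{-1/2})$. Hence $t^-\le\hat t\le t^+$ with probability tending to one. On that event, $P_\zeta(\hat C_n)$ lies between the two values $\hat p'(t^\pm)$. By (S11) and the variance bound,

$$\hat p'(t^\pm)=1-\alpha\pm\varepsilon\lambda_0^{-1/2}-\kappa_\alpha\Delta_\zeta/\sigma_{t^\pm}+o_p(\lambda_0^{-1/2}).$$

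Since $\varepsilon$ is arbitrary, both assertions follow. ∎

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Brécheteau, C. (2019). A statistical test of isomorphism between metric-measure spaces using the distance-to-a-measure signature. *Electron. J. Stat.* 13.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11.

Chazal, F., Massart, P. and Michel, B. (2016). Rates of convergence for robust geometric inference. *Electron. J. Stat.* 10.

Cholaquidis, A., Joly, E. and Moreno, L. (2026). Conformal robust set estimation. arXiv:2604.18441.

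Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. *Ann. Statist.* 38.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.

Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.* 16.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Gu, X., Akoglu, L. and Rinaldo, A. (2019). Statistical analysis of nearest neighbor methods for anomaly detection. *Adv. Neural Inf. Process. Syst.* 32.

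Lei, J., Rinaldo, A. and Wasserman, L. (2015). A conformal prediction approach to explore functional data. *Ann. Math. Artif. Intell.* 74.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.

Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

Rényi, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* 9.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Zhao, M. and Saligrama, V. (2009). Anomaly detection with score functions based on nearest neighbor graphs. *Adv. Neural Inf. Process. Syst.* 22.
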